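\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\br}{\mathbf r}
\newcommand{\one}{\mathbf 1}

\title{A short proof of equilibrium reachability in undirected coordination/anti-coordination games with a cohesive and indecomposable coordinating set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network game in which some players imitate their neighbors and others oppose them may have no pure-strategy Nash equilibrium. Arditti, Como, Fagnani, and Vanelli proved a positive result for binary actions on finite undirected weighted graphs. If the set of coordinating players is cohesive and indecomposable, then from every configuration some best-response path leads to an equilibrium in which these players agree.

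We give a short, self-contained proof of this theorem, with arbitrary player-specific thresholds. It makes one extremal choice among the reachable configurations, based on one quadratic function, and checks directly that the chosen configuration is the required equilibrium. No restricted games, modified thresholds, or results on supermodular games are needed.
\end{abstract}

\section{Introduction}

Two basic forms of strategic interaction on a network are coordination, where a player wants to do what her neighbors do, and anti-coordination, where she wants to do the opposite. With binary actions and a finite undirected graph, a population consisting of one type only is well understood. The game has a potential, so every sequence of profitable deviations stops, and it can be continued until an equilibrium is reached.

This argument breaks down once the two types are linked. A single link between a coordinating and an anti-coordinating player already gives matching pennies, where pure equilibria do not exist. Even when they do exist, profitable deviations may cycle.

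Arditti, Como, Fagnani, and Vanelli \cite{ACFV21} identified two conditions on the set $\cR$ of coordinating players that restore good behavior on undirected graphs. If $\cR$ is \emph{cohesive}, there is an equilibrium that is a consensus on $\cR$. If $\cR$ is also \emph{indecomposable}, such an equilibrium can be reached by best responses from any initial configuration. These are Theorems \ref{th1} and \ref{th2} below, and Theorems \ref{th3} and \ref{th4} are their versions for heterogeneous thresholds. The numbering agrees with \cite{ACFV21}, whose main result is Theorem \ref{th4}.

Our contribution is a simpler proof of that result. There is a quadratic function $\Phi$ that coordinating players want to raise and anti-coordinating players want to lower. Name the actions so that cohesiveness protects action $1$, and let $\bar x$ be the configuration $x$ with all anti-coordinating players reset to $1$. Among the reachable configurations, we maximize $\Phi(\bar x)$ and break ties by minimizing $\Phi(x)$. Three one-step comparisons, followed by one use of each hypothesis, show that the resulting configuration is an equilibrium with consensus on $\cR$.

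\subsection{Related work}

The closest work is \cite{ACFV21}. Its proof freezes each population in turn and shows that the other one plays a potential game, by rewriting that game with modified thresholds. It then shows that the coordinating population has only consensus equilibria, whatever the frozen actions are. Finally it joins up to four paths, alternating between the populations, since the first consensus reached may be destroyed when the anti-coordinating players respond. Our proof has none of these steps.

The same authors later treated directed and signed networks \cite{VACF25}. Their convergence theorem there builds on the theory of supermodular games and robust improvement paths developed in \cite{ACFV24}. Those papers study more general models and also stability properties that we do not address. Proposition \ref{prop} shows that, in the model considered here, reachability has a short proof even when only the weights between anti-coordinating players are symmetric.

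Cohesiveness is due to Morris \cite{Morris}, and convergence for populations of one type is proved in \cite{RRC}. The existence theorem is the easy part, and we prove it by the known argument; see \cite{ACFV21,ACFV20} and the related results in \cite{ZCQY,CSZ}.

The tools we use are standard. Up to sign, $\Phi$ is the energy of a symmetric threshold network \cite{Hopfield,GFP}, and it is a potential \cite{MS} for the pure coordination game. Reachability of equilibria is known as weak acyclicity \cite{Young}. It is a familiar idea to certify it by a quantity that increases along some profitable moves rather than all of them; see \cite{Milchtaich} on weak potentials. Evaluating outside influence at its extreme values is already part of the notion of indecomposability \cite{ACFV21,ACFV24}. What we have not found in earlier work is the lexicographic use of the pair $(\Phi(\bar x),-\Phi(x))$, which handles both populations at once.

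\section{Problem formulation}

We first recall the model of \cite{ACFV21} and then illustrate what can go wrong in it.

\subsection{Definition of the game}

The players form a finite set $\V$. They are the nodes of an undirected graph, given by a symmetric matrix $W$ with nonnegative entries and zero diagonal. For $i\in\V$ and $\mathcal U\subseteq\V$, put
\[
w_i^{\mathcal U}=\sum_{j\in\mathcal U}W_{ij},\qquad w_i=w_i^{\V}.
\]
The set $\V$ is split into the \emph{coordinating} players $\cR$, who have $\delta_i=1$, and the \emph{anti-coordinating} players $\cS$, who have $\delta_i=-1$. Given a threshold $r\in(0,1)$, the utility of player $i$ in a configuration $x\in\{0,1\}^{\V}$ is
\begin{equation}\label{ut}
u_i(x)=\delta_i\sum_{j\in\V}W_{ij}\big((1-r)x_ix_j+r(1-x_i)(1-x_j)\big).
\end{equation}
We call this the \emph{CAC game}, as in \cite{ACFV21}.

A \emph{switch} changes the action of one player. It is \emph{profitable} if it strictly increases her utility. A configuration with no profitable switch is a (pure-strategy) \emph{Nash equilibrium}. A configuration is a \emph{consensus on $\cR$} if all players in $\cR$ use the same action.

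An \emph{improvement path} is a finite, possibly empty, sequence of profitable switches. A set of configurations is \emph{globally reachable} if from every configuration some improvement path ends in it. In \cite{ACFV21} this notion is defined with best-response paths, in which each step moves one player to a best response. With two actions a profitable switch is such a step, so global reachability in our sense implies global reachability in theirs.

\subsection{Some examples}

All links in the examples have weight $1$.

\begin{example}\label{ex1}
Take one link, with one player of each type and $r=1/2$. This is matching pennies, and there is no Nash equilibrium.
\end{example}

\begin{example}\label{ex2}
Take two disjoint links, with $\cR=\V$ and $r=1/2$. Let one pair play $0$ and the other play $1$. Every player then uses her unique best response, so consensus is never reached.
\end{example}

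\begin{example}\label{ex3}
Take the links $\{1,2\}$ and $\{1,3\}$, with $\cR=\{1,2\}$, $\cS=\{3\}$, and $r=1/3$. Player $2$ wants to copy player $1$, and player $3$ wants to oppose her. Player $1$ prefers action $1$ as soon as one of her neighbors uses it. Writing configurations as words $x_1x_2x_3$, the only equilibrium is $110$, while
\[
000\to001\to101\to100\to000
\]
is a cycle of profitable switches.
\end{example}

\section{Main results}

The definitions and theorems of this section are taken from \cite{ACFV21}. The first condition asks each coordinating player to have enough weight inside her own population.

\begin{definition}[cohesiveness]
The set $\cR$ is \emph{$r$-cohesive} if
\begin{equation}\label{coh}
w_i^{\cR}\ge r\,w_i\qquad\text{for all } i\in\cR.
\end{equation}
\end{definition}

\begin{theorem}\label{th1}
Consider the CAC game with threshold $r$ on an undirected graph. If $\cR$ is $r$-cohesive, some Nash equilibrium equals $1$ on $\cR$. If $\cR$ is $(1-r)$-cohesive, some Nash equilibrium equals $0$ on $\cR$.
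\end{theorem}

The second condition says that, whenever the coordinating players disagree, one of them would leave her side even if all of $\cS$ joined it.

\begin{definition}[indecomposability]
The set $\cR$ is \emph{$r$-indecomposable} if, whenever it is partitioned into two nonempty sets $\cR_0$ and $\cR_1$, some player $i$ satisfies
\begin{equation}\label{ind1}
i\in\cR_1,\qquad w_i^{\cR_1}+w_i^{\cS}<r\,w_i,
\end{equation}
or
\begin{equation}\label{ind0}
i\in\cR_0,\qquad w_i^{\cR_0}+w_i^{\cS}<(1-r)\,w_i.
\end{equation}
\end{definition}

\begin{theorem}\label{th2}
Consider the CAC game with threshold $r$ on an undirected graph. Suppose that
\begin{enumerate}
\item[a)] $\cR$ is $r$-cohesive or $(1-r)$-cohesive, and
\item[b)] $\cR$ is $r$-indecomposable.
\end{enumerate}
Then the Nash equilibria that are a consensus on $\cR$ form a nonempty, globally reachable set.
\end{theorem}

Neither hypothesis can be omitted: Example \ref{ex1} satisfies only b), and Example \ref{ex2} satisfies only a).

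\begin{example}
In Example \ref{ex3} the set $\cR$ is $\frac13$-cohesive. It is also $\frac13$-indecomposable, because player $2$ satisfies \eqref{ind1} or \eqref{ind0} whenever she is separated from her only neighbor. Theorem \ref{th2} therefore applies to a game with an improvement cycle. In particular, no proof of it can rely on a quantity that increases along every profitable switch.
\end{example}

\section{Outline of proofs and extensions}

We now allow a vector $\br=(r_i)_{i\in\V}$ of thresholds in $(0,1)$. The game, $\br$-cohesiveness, and $\br$-indecomposability are defined by writing $r_i$ for $r$ in \eqref{ut}--\eqref{ind0}, and those formulas are read in this way from now on. Complete proofs are in the Appendix.

Define
\begin{align*}
g_i(x)&=\sum_{j\in\V}W_{ij}x_j-r_iw_i,\\
\Phi(x)&=\frac12\sum_{i,j\in\V}W_{ij}x_ix_j-\sum_{i\in\V}r_iw_ix_i .
\end{align*}
Note that $g_i(x)$ does not depend on $x_i$. The only computation we need is the following.

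\begin{lemma}\label{lem}
On an undirected graph, changing $x_i$ from $0$ to $1$ changes $u_i$ by $\delta_ig_i(x)$ and changes $\Phi$ by $g_i(x)$.
\end{lemma}

Thus a switch by a player in $\cR$ is profitable exactly when it raises $\Phi$, and a switch by a player in $\cS$ is profitable exactly when it lowers $\Phi$. For existence it suffices to fix a consensus on $\cR$ that is protected by cohesiveness and to minimize $\Phi$.

\begin{theorem}\label{th3}
Consider the CAC game with threshold vector $\br$ on an undirected graph. If $\cR$ is $\br$-cohesive, some Nash equilibrium equals $1$ on $\cR$. If $\cR$ is $(\one-\br)$-cohesive, some Nash equilibrium equals $0$ on $\cR$.
\end{theorem}

For reachability, the obstacle is that the two populations push $\Phi$ in opposite directions. Suppose that $\cR$ is $\br$-cohesive, and let $\bar x$ agree with $x$ on $\cR$ and equal $1$ on $\cS$. The players in $\cS$ have no influence on $\Phi(\bar x)$, and every profitable switch to $1$ in $\cR$ raises it. The only profitable switches that can lower it are switches to $0$ in $\cR$. The hypotheses make those switches unnecessary: indecomposability supplies another one while $\cR$ is divided, and cohesiveness excludes them once all of $\cR$ plays $1$.

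\begin{theorem}\label{th4}
Consider the CAC game with threshold vector $\br$ on an undirected graph. Suppose that
\begin{enumerate}
\item[a)] $\cR$ is $\br$-cohesive or $(\one-\br)$-cohesive, and
\item[b)] $\cR$ is $\br$-indecomposable.
\end{enumerate}
Then the Nash equilibria that are a consensus on $\cR$ form a nonempty, globally reachable set.
\end{theorem}

Theorems \ref{th1} and \ref{th2} are the case $\br=r\one$ of Theorems \ref{th3} and \ref{th4}.

\begin{example}
For the game of Example \ref{ex3} we have $\Phi(x)=x_1x_2+x_1x_3-\frac13(2x_1+x_2+x_3)$, which gives
\[
\begin{array}{c|ccccc}
x&000&001&101&100&110\\ \hline
3\Phi(\bar x)&-1&-1&0&0&2\\
-3\Phi(x)&0&1&0&2&0
\end{array}
\]
The columns form an improvement path and increase lexicographically. The switch $100\to000$, which closed the cycle, lowers $\Phi(\bar x)$. The path avoids it and ends at the equilibrium.
\end{example}

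We close with a variant for directed graphs, which the proofs of the theorems do not use. Reachability on directed networks is known \cite{VACF25}. The point here is that the same reasoning applies after one change: $\Phi(\bar x)$ is replaced by a downward sweep followed by an upward one, a device from \cite[Proposition 2]{ACFV24}.

\begin{proposition}\label{prop}
Let $W$ be nonnegative with zero diagonal, and assume $W_{ij}=W_{ji}$ only for $i,j\in\cS$. Keep all definitions as written. Under a) and b) of Theorem \ref{th4}, from every configuration there is an improvement path to a Nash equilibrium with consensus on $\cR$, along which each coordinating player switches at most twice.
\end{proposition}

\section{Conclusion}

For CAC games on undirected graphs with a cohesive and indecomposable coordinating set, the reachability theorem of \cite{ACFV21} follows from a single lexicographic optimization. When $\cR$ is empty, the argument reduces to the usual one for anti-coordination games, namely minimizing $\Phi$ over the reachable configurations. The mixed case adds only the objective $\Phi(\bar x)$ and the two comparisons that go with it.

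\appendix

\textit{Notation for proofs.} For a configuration $x$, let $\cR_a=\{i\in\cR:x_i=a\}$ for $a=0,1$. As above, $\bar x$ agrees with $x$ on $\cR$ and equals $1$ on $\cS$. Since $W$ is nonnegative,
\begin{equation}\label{sand}
w_i^{\cR_1}-r_iw_i\le g_i(x)\le g_i(\bar x)=w_i^{\cR_1}+w_i^{\cS}-r_iw_i .
\end{equation}
Exchanging the names of the two actions and replacing $\br$ by $\one-\br$ leaves the utilities \eqref{ut} unchanged. It swaps the two cohesiveness conditions, and it swaps \eqref{ind1} with \eqref{ind0}. We may therefore assume throughout that $\cR$ is $\br$-cohesive.

\begin{proof}[Proof of Lemma \ref{lem}]
Since $W_{ii}=0$, the change in $u_i$ is
\[
\delta_i\sum_{j\in\V}W_{ij}\big((1-r_i)x_j-r_i(1-x_j)\big)=\delta_ig_i(x).
\]
Since $W$ is also symmetric, the terms of $\Phi$ that contain $x_i$ add up to $x_ig_i(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
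Let $x$ minimize $\Phi$ among the configurations that equal $1$ on $\cR$. By Lemma \ref{lem}, no player in $\cS$ has a profitable switch. By \eqref{sand} and \eqref{coh}, $g_i(x)\ge0$ for all $i\in\cR$, so no player in $\cR$ has one either.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Fix an initial configuration. Among the finitely many configurations reachable from it by improvement paths, choose $x$ to maximize $\Phi(\bar x)$ and, subject to this, to minimize $\Phi(x)$. A profitable switch from $x$ leads to another reachable configuration. Hence Lemma \ref{lem} and \eqref{sand} give the following.
\begin{enumerate}
\item[(i)] \emph{No player in $\cS$ has a profitable switch.} Such a switch would leave $\bar x$ unchanged and lower $\Phi(x)$.
\item[(ii)] \emph{If $i\in\cR_0$, then $g_i(x)\le0$.} Otherwise $0<g_i(x)\le g_i(\bar x)$, so switching to $1$ would be profitable and would raise $\Phi(\bar x)$.
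\item[(iii)] \emph{If $i\in\cR_1$, then $g_i(\bar x)\ge0$.} Otherwise $g_i(x)\le g_i(\bar x)<0$, so switching to $0$ would be profitable and would raise $\Phi(\bar x)$.
\end{enumerate}

By (iii) and \eqref{sand}, no player satisfies \eqref{ind1}. By (ii) and \eqref{sand}, each $i\in\cR_0$ has
\[
w_i^{\cR_0}+w_i^{\cS}=w_i-w_i^{\cR_1}\ge(1-r_i)w_i,
\]
so no player satisfies \eqref{ind0}. Indecomposability then forces $\cR_0$ or $\cR_1$ to be empty, that is, $x$ is a consensus on $\cR$. By (i) and (ii), only a player $i\in\cR_1$ could have a profitable switch. But if such a player exists, then $\cR_1=\cR$, and cohesiveness gives $g_i(x)\ge w_i^{\cR}-r_iw_i\ge0$. So $x$ is a Nash equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The relabeling of actions, the bounds \eqref{sand}, the formula for $u_i$ in Lemma \ref{lem}, and the last paragraph of the preceding proof do not use the symmetry of $W$. It is therefore enough to reach a configuration satisfying (i)--(iii).

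First, as long as some $i\in\cR_1$ has $g_i(\bar x)<0$, let her switch to $0$. This is profitable by \eqref{sand}. The set $\cR_1$ shrinks at each step, so the process stops, and then (iii) holds.

Next, perform profitable switches of players in $\cS\cup\cR_0$ for as long as there are any. No entry of $\bar x$ decreases, and a player who enters $\cR_1$ has $g_i(\bar x)\ge g_i(x)>0$. Hence (iii) remains true, and each coordinating player switches at most once more. By the symmetry of $W$ on $\cS$, changing $x_i$ from $0$ to $1$ for $i\in\cS$ changes
\[
\sum_{k\in\cS}x_k\Big(\frac12\sum_{j\in\cS}W_{kj}x_j+\sum_{j\in\cR}W_{kj}x_j-r_kw_k\Big)
\]
by $g_i(x)$. Every profitable switch in $\cS$ thus lowers this quantity, so only finitely many of them can occur in a row. The process therefore stops, and then (i) and (ii) hold as well.
\end{proof}

\end{document}
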